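# Redundancy Bounds for Fast Multivariate Relative Entropy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies relative entropy coding in high dimension: a sender must communicate an exact sample from a distribution $Q$ that the receiver does not know. Harsha et al. (2010) proved that $K+O(\log (2+K))$ bits suffice, where $K$ is the relative entropy of $Q$ with respect to a shared reference distribution. General encoders of this kind take time exponential in $K$, and finding an efficient one for multivariate Gaussians is an open problem. We give an exact code that, given the one-dimensional conditionals of $Q$, runs in expected time nearly linear in the dimension $d$ and uses $K+O\big(Bd^{\varepsilon}(1+K)^{3/4}\big)$ bits on average. Here $\varepsilon>0$ is arbitrary and $B$ is a precision parameter, polylogarithmic in $d$ for reasonably scaled Gaussians with arbitrary correlations. For independent coordinates the exponent $3/4$ improves to $1/2$. We also show that conditionals in a single fixed order are not enough: with polynomially many such queries, the redundancy is $\Omega(d/\log d)$.

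## 1 Introduction

Let $P$ be a product distribution on $\mathbb R^d$, known to a sender and a receiver who share a source of randomness, and let $Q$ be a distribution known only to the sender. The task is to transmit a short binary message $M$ from which the receiver produces a sample with law exactly $Q$. The benchmark for its length is

$$K=\mathrm{KL}(Q\,\|\,P),$$

measured in bits, and the *redundancy* of a code is $\mathbb E|M|-K$. If $Q$ depends on a random input and averages to $P$, the mean of $K$ is the mutual information between input and sample, and no code is shorter on average.

The task is called relative entropy coding, or channel simulation. The target $Q$ may be a posterior over the weights of a network (Havasi et al., 2019), the output of a variational encoder (Flamich et al., 2020), or a step of a diffusion model (Theis et al., 2022). Flamich (2025) gives an extensive account. In these applications both $d$ and $K$ are large, and $Q$ changes with every input.

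Without restrictions on computation, the redundancy can be made logarithmic in $K$ (Harsha et al., 2010; Li & El Gamal, 2018a). The encoders that achieve this search through at least $2^K$ draws from $P$ on average. Some assumption on $Q$ is needed to do better, because coding a sample is at least as hard as drawing one (Agustsson & Theis, 2020).

In one dimension, suitable assumptions are known. For unimodal density ratios, branch and bound methods descended from A\* sampling (Maddison et al., 2014; Flamich et al., 2022) reach running time linear in $K$ (Flamich, 2023). Randomized quantization handles additive unimodal noise (Hegazy & Li, 2022). Flamich (2023) asks for efficient algorithms in the multivariate case and singles out Gaussians. Partitioning the space speeds up the search there (He et al., 2024), but does not give a polynomial bound in general.

The usual remedy is to cut the coordinates into blocks and to code the blocks one after another. A block that carries $b$ bits takes time at least $2^b$, and the guarantee charges it about $\log b$ extra bits. Reducing the overhead to a fraction $\eta$ of $K$ in this way takes time exponential in $1/\eta$. In polynomial time, the guaranteed fraction decays only like $\log\log K/\log K$.

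We show that the fraction can decay polynomially, with nearly linear running time, whenever the one-dimensional conditionals of $Q$ can be computed and are mildly regular. This includes correlated Gaussians, products of multimodal densities, and discrete models with tractable marginals. It answers the multivariate question with redundancy $K^{3/4}$, or $K^{1/2}$ for products, up to small factors. It does not give logarithmic redundancy in polynomial time, which remains open.

Our code combines two existing techniques. The first is polarization (Arıkan, 2009) with large random kernels, which Guruswami et al. (2020) and Wang & Duursma (2021) used to approach the capacity of a known channel at nearly the square-root rate. The second is the recursive speculative sampler of Anari et al. (2025), which was designed to reduce the parallel depth of sampling, following Anari et al. (2024). To join them we prove a polarization bound that needs no knowledge of the target at the receiver, scales with $K$ instead of $d$, and holds in mean square. The last property lets it survive the selection bias that rejection introduces.

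The closest earlier result is that of Sriramu et al. (2024). They use polar codes to simulate $n$ independent copies of a symmetric binary-output channel exactly, in time $O(n\log n)$ and with redundancy $o(n)$. Polar codes had been used before for lossy compression (Korada & Urbanke, 2010) and approximate channel synthesis (Chou et al., 2018). These constructions are designed for a memoryless channel known to both parties. Our bound holds for each individual target, and the coordinates may be continuous, differently distributed and dependent.

## 2 Relative entropy coding

### 2.1 Exact codes

A code consists of an encoder and a decoder. The encoder sees $Q$, the shared randomness and private coins, and writes $M$. The decoder sees only $M$ and the shared randomness, and outputs $X$. For each value of the shared randomness, the possible messages must form a prefix-free set. The code is *exact* if $X\sim Q$ for every admissible $Q$.

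By applying quantile transforms we may assume that $P$ is uniform on $[0,1]^d$. A discrete symbol then corresponds to an interval whose length is its probability. We write $q$ for the density of $Q$ and assume that $K=\mathbb E_Q\log q(X)$ is finite. Logarithms are binary unless written $\ln$. By appending independent uniform coordinates, we make $d\ge2$ a power of two.

Running times count arithmetic operations on real numbers. The shared randomness is a table of independent uniform variables, any entry of which can be read at unit cost.

### 2.2 Access to the target

The encoder has a *conditional oracle*. Given values $x_A$ on a set $A$ of coordinates and an index $i\notin A$, it returns the density $g$ of $X_i$ given $X_A=x_A$. At unit cost the encoder can then evaluate $g$, integrate it over a dyadic interval $I$, sample from its restriction to $I$, and compute a lower bound $\lambda_g(I)$. We require

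$$0\le\lambda_g(I)\le\inf_I g,\qquad \lambda_g(I)\le\lambda_g(I')\quad\text{for }I'\subseteq I.$$

The mass that these lower bounds miss at depth $j$ is

$$e_j(g)=1-\sum_{|I|=2^{-j}}2^{-j}\lambda_g(I).$$

We say that $Q$ has *precision* $B\ge1$ if, for all $i$, $A$ and $j$,

$$\mathbb E_{X\sim Q}\;e_j\big(q_i(\cdot\mid X_A)\big)\le2^{1-j/B}.\tag{1}$$

Take $\lambda_g$ to be the infimum. Then every distribution on $\{0,1\}^d$ has precision $1$ with respect to fair bits. If all conditional densities have variation at most $V$, then $e_j\le V2^{-j}$, so $B=\max(1,\log V)$ works however many modes there are. Unbounded densities are also allowed, as in Corollary 7.

### 2.3 Our algorithm

The code has three layers, and every call to a layer uses fresh randomness.

The first layer handles independent bits that equal $1$ with probabilities $p_1,\dots,p_n$. A fair bit can be read from the shared table at no cost, and a deterministic bit can be sent at a cost equal to its relative entropy. Only the intermediate biases cause waste. Algorithm 1 changes coordinates until few of these remain. Its parameter $\ell$ is a large constant, and we pad with fair bits so that $n$ is a positive power of $\ell$.

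> **Algorithm 1: Bits$(p_1,\dots,p_n)$**
>
> **Leaf** ($n=1$). Privately set a flag $F$ to $1$ with probability $|1-2p_1|$, and to $0$ otherwise. If $F=1$, return the more likely value. If $F=0$, return a shared fair bit.
>
> **Mix** ($n>1$). With shared randomness, split the positions uniformly into ordered groups of size $\ell$, and draw a uniform invertible matrix $G\in\mathbb F_2^{\ell\times\ell}$. In each group, write $Y$ for the bits to be determined and let $U=GY$.
>
> **Recurse.** For $j=1,\dots,\ell$:
> - In each group, compute the probability that $U_j=1$ given the values already fixed for $U_1,\dots,U_{j-1}$. Collect these $n/\ell$ numbers in a vector $p^{(j)}$.
> - Call Bits$(p^{(j)})$ to fix $U_j$ in every group.
>
> Return $Y=G^{-1}U$ in every group.
>
> **Message** (written once, at the end). List the leaves in the order visited. Send the first flag, the number and positions of the places where consecutive flags differ, and the values of the leaves with $F=1$.

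The decoder fills in the other leaves from the shared table and inverts the matrices. It does not need the biases.

The second layer handles independent real coordinates, one binary digit at a time. Its last step is the dyadic decomposition of Li & El Gamal (2018b), which gives an exact sample from a finite message. We set $m=\lceil B(1+\log d)\rceil$ and send $m$ once in a header.

> **Algorithm 2: Product$(g_1,\dots,g_b)$**
>
> **Digits.** For $j=1,\dots,m$, use Algorithm 1 to draw and send the $j$th digits of all coordinates, given their earlier digits.
>
> **Finish.** For each $i$:
> - Privately draw $x'$ from $g_i$ given its first $m$ digits, and draw $y$ uniformly from $[0,g_i(x')]$.
> - Let $L_i\ge m$ be the least depth at which the dyadic interval $I\ni x'$ satisfies $\lambda_{g_i}(I)\ge y$.
> - If $L_i>m$, send $i$ and digits $m+1,\dots,L_i$ of $x'$.
> - Return a uniform point of $I$, taken from the shared table.

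The third layer handles dependence, using the recursion of Anari et al. (2025). Put the coordinates in a shared uniformly random order and halve the list repeatedly. This gives a binary tree of blocks. For a block $v$ and values $x_{<v}$ of all earlier coordinates, let $q_v$ be the conditional density of the block and let $r_v$ be the product of its one-dimensional marginals. Both can be evaluated with $|v|$ oracle calls, the former by the chain rule. Put

$$w_v=(1-r_v/q_v)_+ .$$

> **Algorithm 3: Block$(v,x_{<v})$**
>
> **Guess.** Run Algorithm 2 on $r_v$, obtaining $x$. With probability $\min(1,q_v(x)/r_v(x))$, return $x$. The message is a $0$ followed by the message of Algorithm 2.
>
> **Correct.** Otherwise, for attempts $J=1,2,\dots$:
> - Call Block on the left half of $v$ and then on the right half, obtaining $x$.
> - With probability $w_v(x)$, return $x$. The message is a $1$, the Elias gamma code of $J$, and the two messages from this attempt.

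For a single coordinate $q_v=r_v$, so the guess is always accepted. Rejected guesses and failed attempts are never transmitted. The attempt numbers tell the decoder which entries of the shared table to read. The full code is the call to Algorithm 3 at the root.

## 3 Analysis

### 3.1 Polarization results

We first show that Algorithm 1 wastes about $\sqrt K$ bits. For a bias $p$ with binary entropy $H(p)$, define

$$\delta(p)=1-H(p),\qquad t(p)=|1-2p|,\qquad z(p)=2\sqrt{p(1-p)}.$$

For a vector of biases, let $D$ and $Z$ be the averages of $\delta$ and $z$. Thus $D$ is small when the bits are nearly fair, and $Z$ is small when they are nearly deterministic.

Lemma 1 consists of hashing estimates of a standard type (Gallager, 1968; Hayashi, 2011), which Wang & Duursma (2021) use in a similar way. Lemma 2 follows the potential method of Guruswami et al. (2020), with an asymmetric potential that tracks the relative entropy. Proposition 3 is the main result of this subsection. All proofs are in Section 5.

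**Lemma 1 (Hashing Bounds).** *Consider a call to Algorithm 1 on $n>1$ bits with averages $D$ and $Z$. Let $D_j$ and $Z_j$ be the expected averages of $p^{(j)}$. Put $\mu=\ell D$, $\sigma=\sqrt{1+\mu}$ and $r=\ell-j$. Then:*

1. $\sum_jD_j=\ell D$.
2. $D_j\le5\sigma\,2^{-(r-\mu)/(2\sigma)}$ *and* $Z_j\le4\cdot2^{-(\mu-r)/(4\sigma)}$.
3. *If $\ell D\le1$, then* $D_j\le5\,\ell D\,2^{-r}$.
4. *If $\ell Z\le1$, then* $Z_j\le4\,\ell Z\,2^{-j}$.

**Lemma 2 (Growth of the Potential).** *Fix $0<\alpha\le1/2$ and let $\Phi=\min(\sqrt D,Z^\alpha)$. If $\ell$ is large enough in terms of $\alpha$, then every input $p$ satisfies*

$$\sum_{j=1}^{\ell}\mathbb E\,\Phi(p^{(j)})\le\ell^{1/2+2\alpha}\,\Phi(p).$$

From now on $\|\cdot\|_2$ is the root mean square of a random variable, and $C$ denotes constants that depend at most on $\varepsilon$.

**Proposition 3 (Independent Bits).** *For every $\varepsilon>0$ there is an $\ell$ with the following property. For any product distribution $Q$ on $\{0,1\}^n$, with relative entropy $K$ with respect to fair bits, Algorithm 1 is exact, takes time $O(n\log 2n)$, and satisfies*

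$$\Big\|\big(|M|-\log(2^nQ(X))\big)_+\Big\|_2\le Cn^\varepsilon\sqrt{1+K}.$$

**Lemma 4 (Independent Coordinates).** *Let $g=\prod_{i\le b}g_i$, with $b\le d$, have relative entropy $K_g$, and suppose that $e=\sum_i\sum_{j\ge m}e_j(g_i)$ is finite. Then Algorithm 2 is exact and takes expected time $O(mb\log2b+e)$. Moreover $|M|-\log g(X)\le\Lambda+\Delta$, for nonnegative random variables with*

$$\|\Lambda\|_2\le Cd^\varepsilon\big(m+\sqrt{mK_g}\big),\qquad\mathbb E\Delta\le(5+\log d)\,e.$$

### 3.2 Sublinearity of redundancy

It remains to bound the cost of the corrections in Algorithm 3. In a random order, the coordinates of most blocks are nearly independent given the earlier ones. This is the pinning principle of Montanari (2008) and Raghavendra & Tan (2012), applied to sampling by Anari et al. (2024, 2025). We need a version in terms of $K$ and in mean square.

**Lemma 5 (Pinning).** *Let $\omega_u=\|w_u\|_2$, where the order is uniformly random and $X\sim Q$. On each level of the tree of blocks,*

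$$\sum_u\omega_u\le\Omega:=1+\sqrt{2K(1+\ln d)}.$$

The idea behind the main theorem is now easy to state. By Lemma 5, the final message is made of about $\sqrt K$ product messages. By Lemma 4, each wastes about the square root of the information it carries. Since together they carry at most $K$ bits, the total waste is about $K^{3/4}$.

**Theorem 6.** *Fix $\varepsilon>0$ and assume that:*

1. *$P$ is uniform on $[0,1]^d$ and $K=\mathrm{KL}(Q\|P)$ is finite;*
2. *the encoder has a conditional oracle for $Q$ and knows a precision $B$ satisfying (1).*

*Then, for a suitable constant $\ell$, the code of Section 2.3 is exact and*

$$\mathbb E|M|\le K+CBd^\varepsilon(1+K)^{3/4}.$$

*The encoder makes $O(d\log d)$ oracle calls in expectation. Encoding and decoding take expected time $O(Bd\log^3d)$. If $Q$ is a product distribution, then*

$$\mathbb E|M|\le K+CBd^\varepsilon(1+K)^{1/2}.$$

Three comments are in order. First, the decoder depends only on $d$ and $\varepsilon$. It is told neither which coordinates carry information nor how they are correlated. Second, if $B$ is polylogarithmic in $d$ and $K\ge d^c$ for some fixed $c>0$, a small $\varepsilon$ makes the redundancy polynomially smaller than $K$. The information per coordinate may therefore tend to zero. Third, the constant in the running time is exponential in $\ell$, and $\ell$ grows quickly as $\varepsilon$ decreases. We make no claim about practical speed.

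In the next statement, the normal distribution function and its inverse count as unit-cost operations.

**Corollary 7 (Gaussians).** *Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(\theta,\Sigma)$. Suppose that $|\theta_i|\le a$, $\Sigma_{ii}\le a^2$ and $\Sigma\succeq s^2I$, where $0<s\le1\le a$. Then Theorem 6 holds with $B=O(a^2+\log(1/s))$. The oracle calls take expected time $O(d^3)$ in total, or $O(d)$ if $\Sigma$ is diagonal.*

Our code conditions on coordinates in a random order. Conditionals in a fixed order suffice for drawing a sample, but they do not suffice for coding it.

**Proposition 8 (Fixed Order).** *Let $P$ be uniform on $\{0,1\}^d$ and let $T\ge d\ge4$. Suppose that the encoder of an exact code learns about $Q$ only by asking for the probability of the next bit after a prefix, and that for every $Q$ it asks at most $T$ questions in expectation. Then, whatever its computing power, some $Q$ has*

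$$\mathbb E|M|\ge K+\frac{d}{64\log(8T)}-3.$$

**Remark 9.** For $d^2\le T\le2^d$, this is tight up to a factor $O(\log\log T)$. One can learn the full conditional law of each successive block of $\frac12\log T$ bits and apply the code of Harsha et al. (2010). On the other hand, a fixed-order encoder needs $\exp(\Omega(d^{1/4-\varepsilon}))$ questions to match Theorem 6.

## 4 Discussion

We have shown that exact relative entropy coding with polynomially vanishing overhead is possible whenever the conditionals of the target are tractable. Apart from the precision and logarithmic factors, coding a sample takes as long as drawing one coordinate by coordinate. Proposition 8 shows that the kind of access matters. A black-box autoregressive model cannot be coded much better than by blocking, whereas a model with consistent conditionals in every order can.

The two exponents have different origins. The exponent $1/2$ comes from the fluctuations of the information density, which set the width of the window in Lemma 1. The same fluctuations limit polar codes for channel coding. Here they are not an information-theoretic obstacle, since slow codes have logarithmic redundancy. The exponent $3/4$ arises because we pay the square root separately on about $\sqrt K$ blocks. We do not know whether either exponent is optimal for polynomial-time codes.

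A natural next step is to replace the conditional oracle by a denoiser, which is what a diffusion model provides. Small diffusion steps are nearly product Gaussians, so Lemma 4 applies to them. The difficulty is that the correction step uses exact density ratios, which a denoiser does not directly supply.

## References

Agustsson, E. and Theis, L. Universally quantized neural compression. *NeurIPS*, 2020.

Anari, N., Gao, R., and Rubinstein, A. Parallel sampling via counting. *STOC*, 2024.

Anari, N., Baronio, C., Chen, CJ, Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. Parallel sampling via autospeculation. arXiv preprint, 2025.

Arıkan, E. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 2009.

Chou, R. A., Bloch, M. R., and Kliewer, J. Empirical and strong coordination via soft covering with polar codes. *IEEE Trans. Inf. Theory*, 2018.

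Flamich, G. Greedy Poisson rejection sampling. *NeurIPS*, 2023.

Flamich, G. *Data Compression with Relative Entropy Coding*. PhD thesis, arXiv:2506.16309, 2025.

Flamich, G., Havasi, M., and Hernández-Lobato, J. M. Compressing images by encoding their latent representations with relative entropy coding. *NeurIPS*, 2020.

Flamich, G., Markou, S., and Hernández-Lobato, J. M. Fast relative entropy coding with A\* coding. *ICML*, 2022.

Gallager, R. G. *Information Theory and Reliable Communication*. Wiley, 1968.

Guruswami, V., Riazanov, A., and Ye, M. Arıkan meets Shannon: polar codes with near-optimal convergence to channel capacity. *STOC*, 2020.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

Havasi, M., Peharz, R., and Hernández-Lobato, J. M. Minimal random code learning: getting bits back from compressed model parameters. *ICLR*, 2019.

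Hayashi, M. Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inf. Theory*, 2011.

He, J., Flamich, G., and Hernández-Lobato, J. M. Accelerating relative entropy coding with space partitioning. *NeurIPS*, 2024.

Hegazy, M. and Li, C. T. Randomized quantization with exact error distribution. *IEEE Information Theory Workshop*, 2022.

Korada, S. B. and Urbanke, R. Polar codes are optimal for lossy source coding. *IEEE Trans. Inf. Theory*, 2010.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018a.

Li, C. T. and El Gamal, A. A universal coding scheme for remote generation of continuous random variables. *IEEE Trans. Inf. Theory*, 2018b.

Maddison, C. J., Tarlow, D., and Minka, T. A\* sampling. *NeurIPS*, 2014.

Montanari, A. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

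Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Sriramu, S. M., Barsz, R., Polito, E., and Wagner, A. B. Fast channel simulation via error-correcting codes. *NeurIPS*, 2024.

Theis, L., Salimans, T., Hoffman, M. D., and Mentzer, F. Lossy compression with Gaussian diffusion. arXiv preprint, 2022.

Wang, H.-P. and Duursma, I. M. Polar codes' simplicity, random codes' durability. *IEEE Trans. Inf. Theory*, 2021.

## 5 Proofs

### 5.1 Polarization results

We use the standard inequalities

$$\frac{t^2}{2\ln2}\le\delta\le t^2,\qquad1-\delta\le z,\qquad t^2+z^2=1.\tag{2}$$

The first pair follows from the series $\delta=\frac1{\ln2}\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}$. The next is the bound $H(p)\le2\sqrt{p(1-p)}$ (see Arıkan, 2009). From $|\ln a|\le|a-1|/\sqrt a$ we also have

$$a\ln^2a\le(a-1)^2\quad(a>0),\qquad\sqrt a\,\ln^2a\le4(1-a)^2\quad(0<a\le1).\tag{3}$$

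Maclaurin's inequality states that the expected product of $\ell$ numbers, drawn without replacement from a nonnegative list, is at most the $\ell$th power of the mean of the list. Finally, $1-2^{-x}\ge x/2$ for $0\le x\le1$.

Algorithm 1 is exact, by induction on the number of bits. A leaf returns its more likely value with probability $t+(1-t)/2=(1+t)/2$, as it should. At an internal call, fix the groups and $G$. Different groups are independent under the target, also after conditioning on their first $j-1$ transformed bits. The $j$th recursive call therefore draws the bits $U_j$ from their correct joint conditional law.

**Proof of Lemma 1.** By symmetry it suffices to consider one group. Its biases are drawn without replacement from the input. Given them, $Y$ has a product law $\pi$ and is independent of $G$. Put $\iota=\log(2^\ell\pi(Y))$. For $y\ne y'$, the vector $G(y-y')$ is uniform among the nonzero vectors. Hence $Gy$ and $Gy'$ agree in their first $j$ entries with probability at most $2^{-j}$.

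*Part 1.* This is the chain rule, since $G$ is a bijection. The chain rule also shows that $D_j$ is at most the expected relative entropy of $U_{\le j}$ with respect to $j$ fair bits.

*Part 2.* Let $|\rho|\le1/2$ and $0<a\le2$. Taylor's theorem in $\rho$ gives

$$a^{1+\rho}\le a+\rho\,a\ln a+\tfrac12\rho^2\max(a,a^{1+\rho})\ln^2a.$$

By (3), the factor $\max(a,a^{1+\rho})\ln^2a$ is at most $\sqrt2\,t^2$ for $a=1+t$, and at most $4t^2$ for $a=1-t$. Averaging these two cases and using (2), with continuity at $t=1$, we get

$$\tfrac12\big[(1+t)^{1+\rho}+(1-t)^{1+\rho}\big]\le1+(\rho+3\rho^2)\,\delta\ln2.$$

Given the biases, $\mathbb E2^{\rho\iota}$ is the product of the left sides over the group. Maclaurin's inequality then yields $\mathbb E2^{\rho\iota}\le2^{\rho\mu+3\rho^2\mu}$. From now on take $\rho=1/(2\sigma)$, so that

$$\mathbb E\,2^{\pm\rho(\iota-\mu)}\le2^{3/4}.\tag{4}$$

The relative entropy of $U_{\le j}$ is the mean of $\log\big(2^j\pi\{y':(Gy')_{\le j}=(GY)_{\le j}\}\big)$. Apply Jensen's inequality in $G$, and then $\ln(1+x)\le x^\rho/\rho$ and (4):

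$$D_j\le\mathbb E\log(1+2^{\iota-r})\le\frac{\mathbb E\,2^{\rho(\iota-r)}}{\rho\ln2}\le5\sigma\,2^{-\rho(r-\mu)}.$$

For the second bound, estimate $Y$ by a most probable string consistent with $U_{<j}$. At most $1/\pi(Y)$ strings are as probable as $Y$. The error probability $\beta$ therefore satisfies

$$\beta\le\mathbb E\min(1,2^{r+1-\iota})\le\mathbb E\,2^{\rho(r+1-\iota)}\le2^{5/4}\,2^{-\rho(\mu-r)}.$$

The best estimate of $U_j$ from $U_{<j}$ errs with probability at most $\beta$. Since $z(p)\le2\sqrt{\min(p,1-p)}$, Jensen's inequality gives $Z_j\le2\sqrt\beta$, which proves the claim.

*Part 3.* By Parseval's identity, the $\chi^2$ divergence of $U_{\le j}$ from uniform is the sum of $\big(\mathbb E_\pi(-1)^{c\cdot Y}\big)^2$ over the nonzero $c$ in the span of the first $j$ rows of $G$. Each nonzero $c$ lies in that span with probability at most $2^{-r}$. The sum over all nonzero $c$ equals $\prod_i(1+t_i^2)-1$. By (2) and Maclaurin's inequality, its mean is at most $4^\mu-1\le3\mu$. It remains to use $\mathrm{KL}\le\chi^2/\ln2$.

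*Part 4.* Given the biases and $G$, the mean of $z$ at step $j$ is

$$2\sum_{u}\sqrt{\Pr(U_{<j}=u,U_j=0)\,\Pr(U_{<j}=u,U_j=1)}.$$

This is at most the sum of $\sqrt{\pi(y)\pi(y')}$ over ordered pairs $y\ne y'$ with $(Gy)_{<j}=(Gy')_{<j}$. Averaging over $G$ gives at most $2^{1-j}\big(\prod_i(1+z_i)-1\big)$. Hence $Z_j\le2^{1-j}(e^{\ell Z}-1)\le4\ell Z\,2^{-j}$. ∎

**Proof of Lemma 2.** By Jensen's inequality, $\mathbb E\Phi(p^{(j)})\le\min(\sqrt{D_j},Z_j^\alpha)$. We also have $\Phi(p)\ge\sqrt D\,Z^\alpha$, and $D+Z\ge1$ by (2). Let $\ell\ge4$ and write $C_\alpha$ for constants that depend only on $\alpha$. There are three cases.

- If $\ell D\le1$, then $Z\ge1/2$ and $\Phi(p)\ge\sqrt D/2$. By Lemma 1.3, $\sum_j\sqrt{D_j}\le8\sqrt{\ell D}$.
- If $\ell Z\le1$, then $D\ge1/2$ and $\Phi(p)\ge Z^\alpha/2$. By Lemma 1.4, $\sum_jZ_j^\alpha\le C_\alpha(\ell Z)^\alpha$.
- Otherwise $\Phi(p)\ge\ell^{-\alpha}\sqrt D$ and $\sigma\le\sqrt{2\ell D}$, and we use Lemma 1.2. The indices with $r<\mu$ contribute a geometric series whose sum is at most $C_\alpha\sigma$. The remaining indices contribute at most
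$$\sum_{r\ge\mu}\min\Big(1,\sqrt{5\sigma}\,2^{-(r-\mu)/(4\sigma)}\Big)\le1+2\sigma\log(5\sigma)+8\sigma.$$

In each case the sum is at most $C_\alpha\ell^{1/2+\alpha}(\log\ell)\,\Phi(p)$. Choose $\ell$ so large that $C_\alpha\log\ell\le\ell^\alpha$. ∎

**Proof of Proposition 3.** Take $\alpha=\min(\varepsilon/3,1/2)$ and $\ell\ge4$ as in Lemma 2. Padding changes neither $K$ nor $\log(2^nQ(X))$, so assume that $n=\ell^h$. Each group is processed with a table of $2^\ell$ probabilities. Each level of the recursion thus takes time $O(n)$.

For a node $v$ of the recursion tree, let $\Phi_v$ and $K_v$ be the potential and the total relative entropy of its input. At the root, $\Phi\le\sqrt{K/n}$. Iterating Lemma 2 and Lemma 1.1 gives

$$\mathbb E\sum_v\Phi_v\le2n^{2\alpha}\sqrt K,\qquad\mathbb EK^*=(h+1)K,\quad\text{where }K^*=\sum_vK_v.\tag{5}$$

*The message length.* Let $\iota_i$ be the logarithm of twice the conditional probability of the value returned at leaf $i$. The changes of coordinates are bijections, so the chain rule gives $\sum_i\iota_i=\log(2^nQ(X))$. Define

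$$\xi_i=(F_i-\iota_i)_+,\qquad\eta_i=\xi_i+\mathbf 1\{i>1,\ F_i\ne F_{i-1}\},\qquad W=\sum_i\eta_i.$$

If the flags switch $S$ times, the message has at most $\sum_iF_i+(S+2)(1+\log n)$ bits. Therefore

$$|M|-\log(2^nQ(X))\le(W+2)(1+\log n).\tag{6}$$

*The leaves.* Condition on the input of a leaf. With probability $t$ the flag is $1$, and then $\xi=1-\log(1+t)\le1-t$. With probability $(1-t)/2$ the less likely value is returned, and then $\xi=-\log(1-t)$. Otherwise $\xi=0$. By (2) and (3),

$$\mathbb E(\xi+\xi^2)\le Ct\sqrt{1-t}\le Ctz\le2C\Phi.\tag{7}$$

*The switches.* Colour a node $0$ if its input has $D\le1/2$, and $1$ otherwise. Apply Markov's inequality to the children's values of $D$ in the first case, and of $1-D$ in the second. By Lemma 1.1, the expected number of children whose colour differs from that of their parent is at most

$$2\ell\min(D,1-D)\le2\ell\,\Phi.$$

Attach to each leaf one more vertex, coloured by its flag. A leaf of colour $0$ has $z\ge1/2$, so it disagrees with its flag with probability $t\le2tz\le4\Phi$. A leaf of colour $1$ disagrees with probability $1-t\le1-\delta\le\Phi$.

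If two consecutive flags differ, the path between them contains an edge whose ends have different colours. Each edge lies on at most two paths between consecutive flags. So $\mathbb ES\le4\ell\,\mathbb E\sum_v\Phi_v$. Together with (5) and (7), this gives

$$\mathbb E\sum_i(\eta_i+\eta_i^2)\le Cn^{2\alpha}\sqrt K.\tag{8}$$

*The second moment.* Let $W_v$ be the sum of $\eta_i$ over the leaves below $v$. The call at $v$ uses fresh randomness, so (8) applies to it conditionally on everything that happened before the call. Counting a possible switch at its first leaf separately, we obtain

$$\mathbb E[W_v\mid\text{past}]\le A\sqrt{1+K_v},\qquad A=Cn^{2\alpha}.$$

The leaves after leaf $i$ are partitioned by at most $\ell h$ complete subtrees, each of which is called after $\eta_i$ is determined. Consequently

$$\mathbb EW^2\le\mathbb E\sum_i\eta_i^2+2\ell hA\,\mathbb E\big[W\sqrt{1+K^*}\big]\le A\sqrt K+2\ell hA\,\|W\|_2\sqrt{1+(h+1)K}.$$

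The norm $\|W\|_2$ is finite by (8). Solving the quadratic inequality gives $\|W\|_2\le Cn^{2\alpha}h^{3/2}\sqrt{1+K}$. Substitute this in (6) and absorb the logarithms into $n^\alpha$. ∎

**Proof of Lemma 4.** Given the earlier digits, the next digits of different coordinates are independent. By Proposition 3, the first $m$ digits have the correct joint law. For each coordinate, the pair $(x',y)$ is thus uniform under the graph of $g_i$, and these pairs are independent. In particular $\Pr(L_i>j)=e_j(g_i)$ for $j\ge m$. Hence $\mathbb E\sum_i(L_i-m)=e$, which gives the running time.

The event that coordinate $i$ stops at an interval $I$ is a rectangle with base $I$. Its vertical side is $[0,\lambda_{g_i}(I)]$ if $I$ has depth $m$, and $(\lambda_{g_i}(I'),\lambda_{g_i}(I)]$ if $I$ is deeper and has parent $I'$. Given this event, $x'$ is uniform on $I$. Replacing it by a shared uniform point of $I$ preserves its law, so the code is exact.

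Let $\bar g_i$ be the average of $g_i$ over intervals of depth $m$. Let $\Lambda_j$ be the positive part in Proposition 3 for the $j$th call to Algorithm 1, and let $K_j$ be the relative entropy of that call's input. The logarithmic terms of these $m$ calls add up to $\sum_i\log\bar g_i(X_i)$. By data processing, $\sum_j\mathbb EK_j\le K_g$. For $\Lambda=1+\sum_j\Lambda_j$, the inequalities of Minkowski and Cauchy–Schwarz give

$$\|\Lambda\|_2\le1+Cd^\varepsilon\sum_{j\le m}\sqrt{1+\mathbb EK_j}\le Cd^\varepsilon\big(m+\sqrt{mK_g}\big).$$

Each record in the finishing step uses a start bit, $\log d$ bits for the index, and two bits per digit so that it is self-delimiting. The list ends with one bit, already counted in $\Lambda$. We may therefore take

$$\Delta=\sum_i\Big[(1+\log d)\mathbf 1\{L_i>m\}+2(L_i-m)+\Big(\log\frac{\bar g_i(X_i)}{g_i(X_i)}\Big)_+\Big].$$

Both $g_i$ and $\bar g_i$ lie above the lower bounds at depth $m$. So the last term has mean at most $\int(\bar g_i-g_i)_+/\ln2\le2e_m(g_i)$. The bound on $\mathbb E\Delta$ follows. ∎

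### 5.2 Sublinearity of redundancy

**Proof of Lemma 5.** Number the coordinates in the random order, and let $\kappa_i=\mathbb E\log q(X_i\mid X_{<i})$, where the expectation includes the order. Then $\kappa_i\ge0$ and $\sum_i\kappa_i=K$. By symmetry, $\mathbb E\log q(X_i\mid X_{\le a})=\kappa_{a+1}$ for every $i>a$. Thus any interval $u=\{a+1,\dots,a+b\}$ satisfies

$$\Gamma_u:=\mathbb E\,\mathrm{KL}(q_u\|r_u)=\sum_{i\in u}(\kappa_i-\kappa_{a+1}).$$

Taking $b=2$ shows that $\kappa_i$ is nondecreasing.

Suppose the level consists of $N$ blocks of size $b$, and let $a_j$ be the value of $\kappa$ at the first position of block $j$. Then $\Gamma_j\le b(a_{j+1}-a_j)$ for $j<N$. Summing by parts,

$$\sum_{j<N}(N-j)\Gamma_j\le b\sum_{j\le N}(a_j-a_1)\le K.\tag{9}$$

Next, the function $q_u\ln(q_u/r_u)-q_u+r_u$ is nonnegative. Where $q_u>r_u$, it equals $q_u(-\ln(1-w_u)-w_u)$, which is at least $q_uw_u^2/2$. Integrating gives $\omega_u^2\le2\Gamma_u$. Bound $\omega_N$ by $1$, and apply Cauchy–Schwarz with (9):

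$$\sum_j\omega_j\le1+\Big(\sum_{j<N}\frac1{N-j}\Big)^{1/2}\sqrt{2K}\le\Omega.\qquad∎$$

**Proof of Theorem 6.** We prove exactness and the time bound first, and then bound the length.

- **Sampling.** We argue by induction on the size of the block. Fix the order and $x_{<v}$, and let $\tau=\int(q_v-r_v)_+$.

  **S₁.** An accepted guess contributes density $\min(q_v,r_v)$, and the guess is rejected with probability $\tau$. If $\tau=0$ we are done. Otherwise each attempt has law $q_v$ by induction, and succeeds with probability $\int q_vw_v=\tau$. The successful attempt has density $(q_v-r_v)_+/\tau$. The output therefore has density $\min(q_v,r_v)+(q_v-r_v)_+=q_v$.

  **S₂.** The same calculation applies to any nonnegative function $f$ of the complete record of an attempt:
  $$\mathbb E\big[f(\text{successful attempt})\,\mathbf 1\{\text{guess rejected}\}\big]=\mathbb E\big[f(\text{one attempt})\,w_v\big].\tag{10}$$

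  **S₃.** The expected number of attempts is $\tau\cdot\tau^{-1}=1$, or $0$ if $\tau=0$. By Wald's identity, all attempts together cost no more in expectation than a single one. The total expected work is thus at most the sum over blocks $v$ of the nonrecursive work of one call, with $x_{<v}$ drawn from $Q$.

  By (1) and the choice of $m$, the quantity $e$ in Lemma 4 for this call has mean at most
  $$|v|\sum_{j\ge m}2^{1-j/B}\le\frac{2B|v|}{d}.\tag{11}$$
  The call therefore uses $O(|v|)$ oracle calls and $O(m|v|\log d)$ operations in expectation. Summing over the $1+\log d$ levels gives the stated bounds. The decoder only reverses the calls that appear in the message, so it obeys the same time bound.

- **Length.** Call an invocation of Algorithm 3 *retained* if its message is part of the final message. Each block has at most one retained call.

  **L₁.** Give a call at $v$ the cost $c_v+\Delta_v$, where
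  $$c_v=1+\Lambda_v+\mathbf 1\{\text{guess accepted}\}\Big(\log\frac{r_v}{q_v}\Big)_++\mathbf 1\{\text{guess rejected}\}(1+2\log J).$$
  Here $\Lambda_v$ and $\Delta_v$ come from Lemma 4 applied to the guess. The retained calls with accepted guesses partition the coordinates, and their densities $q_v$ multiply to $q(X)$. Including the header, we obtain
  $$|M|-\log q(X)\le1+2\log m+\sum_{v\text{ retained}}(c_v+\Delta_v).\tag{12}$$

  **L₂.** Consider one call at $v$, with a random order and with $x_{<v}$ drawn from $Q$. Let $K_v$ be the expected relative entropy of $q_v$. On each level, $\sum_vK_v=K$. The relative entropy of $r_v$ is at most that of $q_v$, since their difference is $\mathrm{KL}(q_v\|r_v)$.

  The last two terms of $c_v$ have bounded second moments. For the first, $\int_{r_v>q_v}q_v\log^2(r_v/q_v)\le C\int r_v=C$. For the second, $(1+2\log J)^2\le CJ$, and the expected number of attempts is at most $1$. Lemma 4 and (11) now give
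  $$\|c_v\|_2\le Cd^\varepsilon\big(m+\sqrt{mK_v}\big),\qquad\mathbb E\Delta_v\le2B(5+\log d)\frac{|v|}{d}.\tag{13}$$

  **L₃.** Let $v$ have parent $u$. Apply (10) at each proper ancestor of $v$, starting from the root, and bound every weight above $u$ by $1$. The expected contribution of $v$ to (12) is then at most $\mathbb E[(c_v+\Delta_v)w_u]$. In this expectation $x_{<u}$ is drawn from $Q$ and a single attempt is run at $u$. By exactness, $x_{<v}$ and the output of the attempt also have their laws under $Q$. By Cauchy–Schwarz, the contribution is at most
  $$\omega_u\|c_v\|_2+\mathbb E\Delta_v.$$

  **L₄.** Sum over the blocks $v$ of one level below the root. Each parent occurs twice, and $\omega_u^2\le\omega_u$. By Lemma 5 and Cauchy–Schwarz,
  $$\sum_v\omega_{u(v)}\big(m+\sqrt{mK_v}\big)\le2m\Omega+\sqrt{2m\Omega K}.$$
  The terms $\mathbb E\Delta_v$ add up to $O(B\log d)$ on each level, and the root is bounded directly by (13). Since $\mathbb E\log q(X)=K$, taking expectations in (12) gives
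  $$\mathbb E|M|-K\le Cd^\varepsilon(\log d)\big(m\Omega+\sqrt{m\Omega K}\big)\le CBd^{2\varepsilon}(1+K)^{3/4}.$$

  If $Q$ is a product, the guess at the root is always accepted. Then (12) and (13) give the bound $CBd^{2\varepsilon}\sqrt{1+K}$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

**Proof of Corollary 7.** A conditional of $Q$ is a normal law $\mathcal N(\mu,\sigma^2)$ with $\sigma\ge s$. Its density with respect to the standard normal is $e^{\psi}$, where

$$\psi(x)=\frac{x^2}2-\frac{(x-\mu)^2}{2\sigma^2}-\ln\sigma.$$

We take $\lambda$ to be the infimum, which is explicit because $\psi$ has degree at most two. Let $I$ be the quantile interval of depth $j$ that contains $X_i$. The left side of (1) is at most

$$\mathbb E\min\Big(1,\ \sup_{x\in I}|\psi(x)-\psi(X_i)|\Big).$$

Suppose that $j\ge16a^2$ and put $R=\sqrt j/2$. Under $Q$, the variable $X_i$ has law $\mathcal N(\theta_i,\Sigma_{ii})$ and $(X_i-\mu)/\sigma$ is standard normal. So, outside an event of probability $4e^{-j/(32a^2)}$, we have $|X_i|\le R$ and $|X_i-\mu|\le\sigma R$.

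The standard normal density is at least $2^{-j/2}/7$ on $[-R-1,R+1]$. Since $I$ has mass $2^{-j}$, all its points then lie within $7\cdot2^{-j/2}<1$ of $X_i$. On this range $|\psi'|\le2(R+1)/s^2$. The left side of (1) is therefore at most

$$4e^{-j/(32a^2)}+Cs^{-2}2^{-j/4}.$$

Let $B$ be a large multiple of $a^2+\log(1/s)$. For $j\ge B$, each term is at most $2^{-j/B}$. For $j<B$, condition (1) is trivial.

Every query conditions on an initial segment of the random order. After one Cholesky factorization of $\Sigma$ in that order, each conditional mean and variance takes time $O(d)$, provided we store the standardized innovations of the current prefix. The total is $O(d^3+d^2\log d)$. If $\Sigma$ is diagonal, there are $O(d)$ queries and each takes constant time. ∎

**Proof of Proposition 8.** We choose $Q$ at random and use a fractional moment argument. Let $N=2^\nu$ be the power of two with $4T\le N<8T$. Put $b=32\nu$, $R=\lfloor d/b\rfloor$ and $\gamma=1-1/\nu$.

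*The target.* Split the first $Rb$ bits into $R$ blocks, and let the remaining bits be fair. A *node of depth $r$* is a string of $r$ whole blocks. Give each node $v$ of depth less than $R$ an independent label $(k_v,c_v)$, where $k_v$ is uniform on $\{1,\dots,b\}$ and $c_v$ is uniform on $\{0,1\}^{k_v}$. Under $Q$, the block after $v$ starts with $c_v$ and continues with fair bits. Averaging over the labels gives $\mathbb EQ(x)=P(x)$ for every $x$.

*The explored nodes.* Fix the shared and private randomness. Halt the encoder if it is about to ask its $N$th question. Overall this has probability at most $1/4$, by Markov's inequality. Call a node *reached* if it is a prefix of a question, or of the output $X$ when the encoder is not halted. At most $N$ nodes are reached at each depth. No answer depends on the label of $v$ until $v$ is reached, so the event that $v$ is reached is independent of its label.

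*The weights.* Let $\zeta(v)$ be the sum of $2^{-|M|}$ over all messages that decode to an extension of $v$. It does not depend on the labels, and it is at most $1$ at the root by Kraft's inequality. Define

$$V(v)=\zeta(v)\,Q(v)/P(v),$$

which depends only on the labels of the proper prefixes of $v$.

Suppose that $\zeta(v)>0$. For a child $v'$, put $y_k(v')=2^k\zeta(v')/\zeta(v)$. If the new block starts with $c_v$, then $V(v')=V(v)\,y_{k_v}(v')$. Otherwise $V(v')=0$. Let $G_v$ be the largest possible sum of $y_{k_v}(v')^\gamma$ over at most $N$ children that start with $c_v$. It depends only on the label of $v$.

Children with $y_{k_v}<N^{-2}$ contribute at most $N^{1-2\gamma}=4/N$ to $G_v$. Given $k_v=k$, each child starts with $c_v$ with probability $2^{-k}$. Hence

$$\mathbb EG_v\le\frac4N+\frac1b\sum_{v'}\frac{\zeta(v')}{\zeta(v)}\sum_{k:\,y_k(v')\ge N^{-2}}y_k(v')^{-1/\nu}\le\frac4N+\frac1b\cdot\frac{4}{1-2^{-1/\nu}}\le\frac4N+\frac{8\nu}b\le\frac12.$$

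Let $S_r$ be the sum of $V(v)^\gamma$ over the reached nodes of depth $r$. By the independence noted above, $\mathbb ES_{r+1}\le\frac12\mathbb ES_r$. Therefore $\mathbb ES_R\le2^{-R}$.

*The conclusion.* Put $E=|M|-\log(Q(X)/P(X))$, computed from the run without halting, and average over all sources of randomness. We have

$$\mathbb E\,2^{-E}\le\mathbb E\sum_x\zeta(x)\frac{Q(x)}{P(x)}\le1,$$

so the negative part of $E$ has mean at most $1$. This proves the claim when $R<2$.

Now let $R\ge2$. If the encoder is not halted, then $2^{-\gamma E}\le S_R$. By Markov's inequality,

$$\Pr(E\le R-2)\le\tfrac14+2^{\gamma(R-2)-R}\le\tfrac12.$$

It follows that $\mathbb EE\ge(R-2)/2-1\ge d/(64\nu)-3$. By exactness, $\mathbb EE$ is the redundancy averaged over the random target. Since $\nu<\log(8T)$, some $Q$ satisfies the stated bound. ∎
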